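# The Price of Unwinding in Set-Based Tracking With Pivoted Unidirectional Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a pivoted unidirectional actuator must rotate to follow a thrust command that may pass through free fall. Willebeek-LeMair and Woolsey bypass the free-fall singularity by steering the thrust to a ball around the command. We compare the total rotation of a deterministic controller that meets this objective with the least rotation possible when the same command is known in advance. The pivot starts at rest in an admissible direction, and its rate and torque are unrestricted. If every nonnegative thrust magnitude is allowed, the best worst-case ratio is exactly 4. A causal controller attains this ratio, and no finite preview improves it. If the thrust magnitude must equal that of the command, as in their design, or has a positive lower limit, no finite ratio is possible. Enlarging the controller's ball by a factor $1+\varepsilon$ then makes the best ratio of order $\varepsilon^{-1/2}$ for a pivot and $\varepsilon^{-1}$ for the thrust axis of a gimbal, as $\varepsilon\to0$.

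## I. INTRODUCTION

A multirotor that is commanded to free-fall has no target attitude. Willebeek-LeMair and Woolsey [1] resolve this singularity by asking only that the thrust approach a ball around the command. The target direction then becomes an arc of admissible directions, which opens to the whole circle near free fall.

When the arc closes again, the controller must decide which way to turn. A poor decision produces *unwinding*, a long rotation where a short one would have served. The design in [1] includes a switching rule to discourage it. That design also sets the thrust magnitude equal to the commanded magnitude, a restriction whose effect is left for future work. The sequel [2] treats gimbals, allows a lower limit on thrust, and refines the thrust law and the switching rule. The tracking guarantees of these papers do not say how the resulting rotation compares with the least possible.

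Such comparisons are the subject of competitive analysis [3]. The closest problem is convex body chasing, posed by Friedman and Linial [4], for which finite ratios are known in every Euclidean dimension [5]–[7]. On a line the ratio is one, because it is optimal to move only when forced. Those results do not give the ratio on a circle, and they do not cover the nonconvex arcs that arise in [1], [2].

This paper makes two contributions, both for deterministic controllers with unrestricted rate and torque. The first and main contribution is the exact optimal ratio, 4, for a pivot with freely chosen nonnegative thrust. The controller that attains it retains the ultimate tracking bound of [1]. The second contribution measures the loss caused by the thrust prescription of [1], or by a positive thrust limit as in [2]. The optimal ratio becomes infinite, and we determine within absolute constants how much extra tolerance reduces it, for both pivots and gimbals.

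Several tools are borrowed. They are work functions [3], the rent-or-buy dilemma [8], averaging over offline strategies [9], the weighted work function rule [10], and chasing in local phases [5]. The gimbal upper bound also uses a theorem of Sellke [7]. To our knowledge, the turning rule of Section III, its invariant, and the resulting ratios are new.

Section II states the problem and proves the lower bounds. Section III constructs the controllers. Section IV gives an example, and Section V concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $d$ is arc-length distance on the circle $\mathbb S^1$ or sphere $\mathbb S^2$. Some proofs measure angles in *half-turns*, so that the circle has length 2.

## II. PROBLEM FORMULATION

The system of [1] is
$$
\dot x=f(t,x)+\mathrm g(t,x)\lambda u_1,\qquad \dot\lambda=\mathcal S\lambda\omega,\qquad \dot\omega=u_2. \tag{1}
$$
Here $\lambda\in\mathbb S^1$, the matrix $\mathcal S$ rotates by a right angle, $f$ and $\mathrm g$ are smooth, and $\|\mathrm g\|\le\bar{\mathrm g}$. The thrust is $\mathrm a=\lambda u_1$. An outer loop supplies a smooth command $\mathrm a^\star(t)$, and the inner loop must drive $\mathrm a$ to the closed ball of radius $r>0$ about $\mathrm a^\star$.

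For a *gimbal*, $\lambda\in\mathbb S^2$ and $\mathrm a^\star\in\mathbb R^3$. The torque can produce any smooth motion of $\lambda$ from rest, and rotation about $\lambda$ is disregarded. Statements refer to the pivot unless the gimbal is named.

We consider three rules for the thrust magnitude. Each has a smallest allowed value $\underline u$ and an associated constant $\chi$.

| Rule | Constraint | $\underline u(a)$ | $\chi$ |
|---|---|---|---|
| Free | $u_1\ge0$ | $0$ | $0$ |
| Floored [2] | $u_1\ge U_1$, where $0<U_1<r$ | $U_1$ | $\frac{U_1}{r}\left(1-\frac{U_1}{r}\right)$ |
| Matched [1] | $u_1=\lVert\mathrm a^\star\rVert$ | $\lVert a\rVert$ | $1/4$ |

For a command value $a$, let $E(\lambda,a)$ be the minimum of $\|u\lambda-a\|$ over the allowed magnitudes $u$. The *admissible directions* are
$$K(a)=\{\lambda: E(\lambda,a)\le r\}.$$
The function $E$ is 2-Lipschitz in $a$ and nondecreasing in the angle between $\lambda$ and $a$. Its maximum over $\lambda$ is $m(a)=\|a\|+\underline u(a)$. Thus every direction is admissible when $m(a)\le r$. Otherwise $K(a)$ is a closed arc, or cap, centered at $a/\|a\|$. For free thrust its angular radius is $\arcsin(r/\|a\|)<\pi/2$.

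We also have $K(\tau a)\supseteq K(a)$ for $0\le\tau\le1$. This follows from convexity of $E(\lambda,\cdot)$ for the first two rules and from homogeneity for the third.

For $0<\varepsilon\le1$, define
$$N=\sqrt{1+\chi/\varepsilon}. \tag{2}$$

**Lemma 1.** Let $\phi$ be the angle between $\lambda$ and $-a$, for a pivot or a gimbal.

1. If $m(a)\ge(1+\varepsilon/2)r$ and $\phi\le1/N$, then $E(\lambda,a)>r$.
2. If $m(a)=(1+2\varepsilon)r$ and $\phi\le1/N$, then $E(\lambda,a)^2\ge(1+2\varepsilon+4\varepsilon^2)r^2$.
3. If $m(a)=(1+2\varepsilon)r$, $N\ge3$, and $\phi\ge\pi/N$, then $E(\lambda,a)\le r$.

*Proof.* For $\phi\le\pi/2$ the smallest allowed thrust is best, so
$$E^2=m(a)^2-4\underline u(a)\|a\|\sin^2(\phi/2).$$
If $m(a)=(1+\nu)r$ with $0\le\nu\le2$, each rule gives $\chi\le\underline u(a)\|a\|/r^2\le\chi+\nu$.

For $\phi\le1/N$ we have $4\sin^2(\phi/2)\le\varepsilon/(\chi+\varepsilon)$. Taking $\nu=\varepsilon/2$ gives $E^2/r^2\ge(1+\varepsilon/2)^2-\varepsilon>1$. This proves the first claim, since $E$ increases with $\|a\|$ at these angles. Taking $\nu=2\varepsilon$ proves the second.

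For $N\ge3$ and $\phi=\pi/N$, we have $4\chi\sin^2(\phi/2)\ge9\chi/N^2\ge8\varepsilon$. Hence $E^2/r^2\le(1+2\varepsilon)^2-8\varepsilon\le1$. Monotonicity in the angle gives the third claim. ∎

Assume throughout that $\omega(0)=0$ and $\lambda(0)\in K(\mathrm a^\star(0))$. An *admissible path* is a continuous path from $\lambda(0)$ that lies in $K(\mathrm a^\star(t))$ at each time $t$. Set
$$
L(T)=\int_0^T\|\dot\lambda\|\,dt,\qquad
L^\star(T)=\inf\{\text{length of an admissible path on }[0,T]\}.
$$
The benchmark $L^\star$ uses the same command and thrust rule as the controller.

**Definition 1.** A *controller* deterministically assigns inputs, obeying the thrust rule, to every smooth command and initial state as above. For some finite *preview* $H\ge0$, its inputs on $[0,t]$ depend on the command and its derivatives only on $[0,t+H]$. It is *causal* if $H=0$. It is *$\varepsilon$-accurate* if, for every command,
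$$\limsup_{t\to\infty}\|\mathrm a(t)-\mathrm a^\star(t)\|\le(1+\varepsilon)r.$$
It is *$c$-competitive* if $L(T)-cL^\star(T)$ is bounded above in $T$ for every command. Let $c^\star(\varepsilon)$ be the infimum of such $c$ over all $\varepsilon$-accurate controllers.

The inner-loop objective of [1], [2] is $0$-accuracy.

Both lower bounds use *pulses*. A pulse is a fixed vector multiplied by a smooth bump with values in $[0,1]$ and peak value one. Each pulse is preceded by an interval of free fall longer than the preview. The pivot's motion up to one peak is therefore determined before the next pulse is chosen. Admissible paths move freely between pulses. Below, "late" means all but finitely many.

**Theorem 1.** Consider free thrust. For every $c<4$ there is an $\varepsilon>0$ such that no $\varepsilon$-accurate controller is $c$-competitive.

*Proof.* Work in half-turns. We may assume $c\ge1$. Fix $c_1\in(c,4)$ and a small $\delta\in(0,1/4)$. Use pulses of amplitude $(1+2\varepsilon)r$, with $\varepsilon$ so small that
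$$\eta:=\frac1\pi\arccos\frac1{1+2\varepsilon}\le\delta.$$
At every late peak, accuracy places the pivot in the half-circle centered on the pulse direction. That half-circle, shortened by $\eta$ at each end, is admissible throughout the pulse.

*The command.* The command consists of phases. A phase starts with a base point $o$ and a past time $\tau_0$ at which the pivot was within $\delta$ of $o$. Initially $o=\lambda(0)$ and $\tau_0=0$.

First send pulses toward the antipode of $o$ until the pivot has come within $\delta$ of one of the points $o\pm\frac12$, at a time $\tau_1>\tau_0$. Accuracy ensures that this happens. Call that point $q_1$, and let $q_{k+1}$ be the antipode of $q_k$.

Next run stages $k=1,2,\dots$. A *round* of stage $k$ consists of two pulses, directed toward $q_{k+1}\pm(\frac12-\delta)$. Both half-circles contain $q_{k+1}$ with margin $\delta$, and they end at distance $\delta$ on opposite sides of $q_k$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which the pivot is within $\delta$ of $q_{k+1}$. The stage ends with the first round whose second peak is at or after $\tau_{k+1}$. Let $n_k\ge1$ be its number of rounds.

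Before $\tau_{k+1}$, a pivot that obeys consecutive pulses must cross the arc of length $2\delta$ centered at $q_k$. If a stage never ends, then $L\to\infty$ while an admissible path can rest at $q_{k+1}$, and the theorem follows. Assume therefore that all stages end. Define
$$
V_0=V_1=\tfrac12,\qquad V_{k+1}=V_{k-1}+4\delta n_k,
$$
$$
C_k=\tfrac12+k+4\delta\sum_{j\le k}n_j=V_k+V_{k+1}+k-\tfrac12 .
$$
End the phase after the first stage with $C_k\ge c_1V_k$. The next phase uses the base point $q_{k+1}$ and the time $\tau_{k+1}$.

*The number of stages.* Let $Y_k=k/2-V_k$, so that $Y_1=0$. If $C_k<c_1V_k$, then
$$Y_{k+1}>3Y_k+(4-c_1)V_k\ge3Y_k+(4-c_1)/2.$$
Thus $Y_k$ grows exponentially while the phase continues. Since $Y_k<k/2$, a phase has at most $\bar k$ stages, where $\bar k$ depends only on $c_1$.

*The controller's rotation.* Consider a late phase with $k$ stages. The rotation on $[\tau_0,\tau_1]$ is at least $\frac12-2\delta$. If $n_j\ge2$, the pivot makes at least $2n_j-3$ crossings during $[\tau_j,\tau_{j+1}]$. It travels at least $1-\delta$ from the midpoint of the last one. Its rotation on this interval is therefore at least $1+4\delta n_j-8\delta$. This bound also holds if $n_j=1$. The total is at least
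$$C_k-10\delta\bar k\ge(c_1-20\delta\bar k)V_k.$$

*An admissible path.* Move from $o$ to $q_{k+1}$, overshoot by $\eta$ for the opening pulses, and return to $q_{k+1}$. Rest there during stages $k,k-2,\dots$. In each round of the other stages, step aside by $\delta+\eta$ in each direction and return, at cost $4(\delta+\eta)$. This path has length at most $(1+\eta/\delta)V_k$ and ends at the next base point.

Choose $\delta$, and then $\varepsilon$, so that $c_1-20\delta\bar k>c(1+\eta/\delta)$. Since $V_k\ge\frac12$, summing over the phases shows that $L-cL^\star$ is unbounded. ∎

**Theorem 2.** For every thrust rule and $0<\varepsilon\le1$, a pivot has $c^\star(\varepsilon)\ge N/\pi$ and a gimbal has $c^\star(\varepsilon)\ge N^2/9$. In particular, $c^\star(0)=\infty$ for matched or floored thrust.

*Proof.* Pulses of large amplitude in alternately opposite directions force nearly a half-turn each, and a half-turn each suffices. Hence $c^\star\ge1$, which settles the case $N<3$.

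Let $N\ge3$. Use pulses with peak $m(\mathrm a^\star)=(1+2\varepsilon)r$. Direct each pulse opposite to the value $z$ of $\lambda$ at the preceding peak, taking $z=\lambda(0)$ for the first. By Lemma 1(2), every late pulse costs the controller at least $1/N$.

Put $\phi=\pi/N$ and choose a home direction uniformly at random. Consider a path that first moves home. Before each pulse it moves directly away from $z$, if necessary, until its distance from $z$ is $\phi$. It returns home after the pulse. By Lemma 1(3), this path is admissible. Its expected length per pulse is
$$
\frac1{2\pi}\int_{-\phi}^{\phi}2(\phi-|y|)\,dy=\frac\pi{N^2}
$$
on the circle, and
$$
\int_0^\phi2(\phi-y)\frac{\sin y}{2}\,dy\le\frac{\pi^3}{6N^3}
$$
on the sphere. The benchmark is at most the expected length. The ratios are therefore at least $N/\pi$ and $6N^2/\pi^3>N^2/9$.

Finally, a $0$-accurate controller is $\varepsilon$-accurate for every $\varepsilon>0$, and $N\to\infty$ as $\varepsilon\to0$ when $\chi>0$. ∎

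*Remark 1.* The pulses can be stretched in time without changing either proof. Restricting attention to slowly varying commands does not remove these bounds.

## III. CONTROLLER DESIGN

The inner loop samples the command and passes the samples to a planner. It then executes each planned move smoothly. Section III-A constructs the planners, and Section III-B connects them to the outer loop.

### A. Inner-loop Design

#### 1) Sampling the Command

Fix $h>0$ and introduce the clock
$$\sigma(t)=\int_0^t\sqrt{1+\|\dot{\mathrm a}^\star\|^2}\,d\tau .$$
Define $t_k$ by $\sigma(t_k)=h\sum_{i=1}^k1/i$, and put $a_k=\mathrm a^\star(t_k)$. Each $t_k$ is finite and $t_k\to\infty$. The command travels a distance at most $h/k$ during $[t_{k-1},t_k]$.

The pivot rests until $t_1$. At time $t_k$, the planner uses $a_0,\dots,a_k$ to select a path $\Gamma_k$ from the current direction. This path consists of finitely many circular arcs. The pivot traverses it during $[t_k,t_{k+1}]$, following each arc by a smooth step function of $\sigma$ that is flat at both ends. The motion is smooth and causal, and its angular acceleration defines $u_2$.

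For matched thrust, $u_1$ is prescribed. For the other rules, with $U_1=0$ in the free case, set
$$
u_1=U_1+\tfrac12\Bigl(v+\sqrt{v^2+h^2e^{-2t}}\Bigr),\qquad v=\lambda^{\mathsf T}\mathrm a^\star-U_1. \tag{3}
$$
This differs from the best allowed thrust by at most $he^{-t}$. For all three rules, therefore,
$$
\|\mathrm a(t)-\mathrm a^\star(t)\|\le\max_{\lambda\in\Gamma_k}E(\lambda,a_k)+\frac{2h}{k+1}+he^{-t}
\quad\text{on }[t_k,t_{k+1}], \tag{4}
$$
where $\Gamma_0=\{\lambda(0)\}$.

The planners use a *work function* $W$ on the circle. Initially $W(y)=d(y,\lambda(0))$. Processing a nonempty closed set $P$ replaces $W$ by
$$W^+(y)=\min_{z\in P}\{W(z)+d(z,y)\}. \tag{5}$$
The function $W$ is always 1-Lipschitz, and $W^+\ge W$ with equality on $P$. Every path from $\lambda(0)$ that visits the processed sets in order has length at least $\min W$.

#### 2) Choosing Which Way to Turn

Work in half-turns. Suppose the planner receives a sequence of closed half-circles, each missing its current point. Let $\ell$ be its total movement so far, and define the *reserve*
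$$R=4W-\ell.$$
The aim is to keep $R$ nonnegative.

The planner always moves to an endpoint of the new half-circle. Choose coordinates in which its current point is $0$ and the last half-circle is $[0,1]$. Initially either orientation may be used. The next half-circle is $[p,p+1]$ for some $0<p<1$. The turning rule is
$$
\boxed{\ \text{move forward to }p\ \text{ if }\ R(p)<\tfrac13R(0)+4(1-p);\quad\text{otherwise move backward to }p-1.\ } \tag{6}
$$
The two moves cost $p$ and $1-p$. After moving, the planner processes the half-circle by (5).

**Lemma 2.** Under (6), $\ell\le4\min W$ after every step.

*Proof.* On $[0,2]$ define
$$F(y)=R(y)+4y,\qquad G(y)=R(y)-4y,$$
and put $s=R(0)/3$. Since $R$ is 4-Lipschitz, $F$ is nondecreasing and $G$ is nonincreasing. Both initially and after each use of (5),
$$R(y)=\min\{R(1)+4(y-1),\ R(0)+4(2-y)\}\qquad(1\le y\le2).$$
Hence there is a $\xi\in[1,2]$ such that
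$$G=G(1)\ \text{ on }[1,\xi],\qquad F=3s+8\ \text{ on }[\xi,2]. \tag{7}$$

Call $R$ *safe* on an interval if $R(y)\ge y$ there and every triple $w\le y\le z$ in the interval satisfies at least one of
$$
\begin{aligned}
&\text{(a)}\quad G(w)+G(z)+6w\ge0,\\
&\text{(b)}\quad \tfrac23G(w)+F(y)+G(z)\ge4,\\
&\text{(c)}\quad \tfrac23G(w)+G(y)+F(z)\ge6.
\end{aligned}
$$
We prove by induction that $R$ is safe on $[0,1]$. This gives $R\ge0$ on the whole circle, which is the claim. Initially $R(y)=4y$ on $[0,1]$, and (a) holds.

Replacing $R(y)$ by $R(y+b)-b$ replaces $G(y)$ by $G(y+b)+3b$ and $F(y)$ by $F(y+b)-5b$. Substitution shows that the new function is safe on $[0,1]$ exactly when $R$ is safe on $[b,b+1]$. Also, (5) leaves $W$ unchanged on the new half-circle. It therefore suffices to prove the following, in terms of the reserve before the move.

- For a forward move, $R$ is safe on $[p,p+1]$.
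- For a backward move, $y\mapsto R(2-y)$ is safe on $[1-p,2-p]$.

Assume safety on $[0,1]$, so that $s\ge0$. For $y\in[0,1]$, the triple $(0,y,y)$ gives
$$R(y)+3s\ge4y\qquad\text{or}\qquad R(y)+s\ge2. \tag{8}$$
Together with $R(y)\ge y$, either alternative gives $R(y)+s\ge2y$. By (7) and the monotonicity of $G$,
$$R(y)+s\ge2y\quad\text{and}\quad G(y)\ge G(1)\ge-2-s\qquad(0\le y\le\xi). \tag{9}$$
For $y\le\xi$, write $\hat y=\min\{y,1\}$. Then $G(\hat y)=G(y)$ and $F(\hat y)\le F(y)$.

*Forward move.* Here $F(p)<4+s$. Either alternative of (8), taken at $y=p$, yields
$$2p<1+s. \tag{10}$$
The inequality $R(y)\ge y$ extends from $[0,1]$ to $[0,\xi]$. For $\xi\le y\le p+1$, (7) and (10) give $R(y)-y\ge3s+3-5p>0$.

Let $p\le w\le y\le z\le p+1$. If $z\le\xi$, the triple inherits whichever inequality holds for $(\hat w,\hat y,\hat z)$. If $w\ge\xi$, the left side of (a) equals $2R(z)-2w\ge0$.

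It remains to treat $w<\xi<z$ when (a) fails. By (7), $G(z)\ge3s-8p$. Failure of (a) then gives $G(\hat w)+6\hat w<8p-3s$, so
$$F(\hat w)<8p-3s+2.$$
Apply the induction hypothesis to $(0,p,\hat w)$. Inequality (c) is impossible for this triple, because
$$2s+G(p)+F(\hat w)<F(p)-s+2<6.$$
Inequality (a) for this triple states that $G(w)\ge-3s$. Inequality (b) implies the same bound, since $F(p)<4+s$. Hence $G(w)\ge-3s$.

Return to $(w,y,z)$. If $y\le\xi$, the left side of (c) is at least
$$-2s+(-2-s)+(3s+8)=6.$$
If $y>\xi$, then by (10) the left side of (b) is at least
$$-2s+(3s+8)+(3s-8p)>4.$$

*Backward move.* Here $F(p)\ge4+s$. In the original coordinates, safety of the reflected function has two requirements. First, $R(y)+y\ge2$ on $[p,p+1]$. Second, every triple $p\le z\le y\le w\le p+1$ must satisfy one of
$$
\begin{aligned}
&\text{(a}'\text{)}\quad R(w)-2w+F(z)\ge4,\\
&\text{(b}'\text{)}\quad \tfrac23(F(w)-8)+G(y)+F(z)\ge4,\\
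&\text{(c}'\text{)}\quad \tfrac23(F(w)-8)+F(y)+G(z)\ge6.
\end{aligned}
$$
Note that $F(z)\ge F(p)\ge4+s$.

If $w\le\xi$, then (9) gives (a′). Taking $z=w$ in (a′) proves the first requirement on $[p,\xi]$. For $y>\xi$, that requirement follows from $R(y)+y=3s+8-3y\ge2$.

Now let $w>\xi$, so that $\frac23(F(w)-8)=2s$. There are three cases.

- If $z\ge\xi$, then $F(z)\ge8$ and $R(w)-2w\ge-4$, which gives (a′).
- If $z<\xi\le y$, the left side of (c′) is at least $2s+(3s+8)+(-2-s)\ge6$.
- If $y<\xi$, apply the induction hypothesis to $(0,\hat z,\hat y)$. Inequalities (b) and (c) for this triple imply (b′) and (c′), respectively. Inequality (a) gives $G(y)\ge-3s$, which together with $F(z)\ge4+s$ implies (b′).

This completes the induction. ∎

*Remark 2.* The proof of Theorem 1, with $\eta=0$, applies to any deterministic planner that receives half-circles. Thus 4 is also the exact deterministic competitive ratio for chasing half-circles on a circle.

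#### 3) Planning With Free Thrust

**Theorem 3.** For free thrust and any $h>0$, there is a causal $0$-accurate controller with smooth inputs such that, for every command and all $t,T\ge0$,
$$\|\mathrm a(t)-\mathrm a^\star(t)\|\le r+5h,\qquad L(T)\le4L^\star(T).$$

*Proof.* If the current direction lies in $K(a_k)$, do not move. Otherwise $K(a_k)=[\alpha,\beta]$ with $0<\beta-\alpha<1$ in half-turns. This arc is the intersection of the half-circles $[\alpha,\alpha+1]$ and $[\beta-1,\beta]$. Repeatedly apply (6) to one of these that misses the planner's point, until the point lies in both.

This computation terminates. If it did not, the point would alternate between the distinct points $\alpha+1$ and $\beta-1$. Then $\ell$ would diverge while $W(\alpha)$ stayed fixed, contradicting Lemma 2.

Let $\Gamma_k$ be a shortest path from the pivot's direction to the planner's final point. At time $t_k$, every admissible path lies in all the half-circles processed at that step. Hence, for $T\in[t_k,t_{k+1}]$,
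$$L(T)\le\ell\le4\min W\le4L^\star(t_k)\le4L^\star(T).$$

Both ends of $\Gamma_k$ lie in $\{\lambda:E(\lambda,a_k)\le r+2h/k\}$. This set is the whole circle or an arc shorter than a half-circle, so it contains $\Gamma_k$. Estimate (4) now gives both the uniform error bound and $0$-accuracy. ∎

#### 4) Planning With Matched or Floored Thrust

Under the other two rules, the inadmissible arc can be very short. The pivot still cannot cross it, so a moving arc can push the pivot far around the circle. The next planner limits this cost by choosing where to wait near free fall.

**Theorem 4.** For every thrust rule and $0<\varepsilon\le1$, there is a causal controller such that, for every command and all $t,T\ge0$,
$$\|\mathrm a(t)-\mathrm a^\star(t)\|\le(1+\varepsilon)r,\qquad L(T)\le256\,N L^\star(T).$$
For a gimbal, the same accuracy is attained with $L(T)\le C\bigl(N^2L^\star(T)+N\bigr)$, where $C$ is an absolute constant.

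*Proof.* The gimbal is treated in Appendix B. For the pivot, work in radians and set $h=\varepsilon r/10$ and $\phi=1/N$. Call sample $k$ *active* if $m(a_k)>(1+\varepsilon/2)r$. An *episode* is a maximal run of consecutive active samples.

Between the samples of an episode, $m(\mathrm a^\star)>r$. The command therefore has a continuous argument $\psi(t)$, and the admissible arcs lift to intervals $J(t)$ centered at $\psi(t)$. An admissible path never points opposite to the command, so it has a lift that stays in $J(t)$. Write $J(t_k)=[\alpha_k,\beta_k]$. By Lemma 1(1), this interval has half-length at most $\pi-\phi$.

*The planner.* Between episodes the pivot waits at a point $o$, initially $\lambda(0)$. At the first sample $i$ of an episode, lift $o$ to a real number, also written $o$, with $|o-\psi(t_i)|\le\pi$. At each sample of the episode, move along the line to the nearest point of $J(t_k)$.

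Let $\alpha=\max\alpha_k$ and $\beta=\min\beta_k$ over the episode. Let $I$ be the closed interval with endpoints $\alpha$ and $\beta$, and let $D$ be the distance on the line from $o$ to $I$. Any path that visits all the intervals $J(t_k)$ meets $I$. If $\beta<\alpha$, it covers $I$.

If $D=0$, return to $o$ at the first inactive sample. Suppose $D>0$ and $I$ lies to the right of $o$; the other case is symmetric. Every admissible lift meets $[o+D,\beta]$, and $\beta\le\beta_i\le o+2\pi-\phi$. Every admissible path therefore visits the complement of the open arc
$$(o-\phi,\ o+D) \tag{11}$$
during the episode. At the first inactive sample, process this complement by (5). Then move by a shortest path to a new waiting point $o^+$ that minimizes $W^+(y)+\frac12d(y,o)$.

*Accuracy.* If sample $k$ or $k-1$ is inactive, every direction satisfies
$$E(\lambda,a_k)\le(1+\varepsilon/2)r+2h.$$
If both are active, $\Gamma_k$ lies in the union of the intervals $J(t)$ for $t\in[t_{k-1},t_k]$, because that union is connected. Then $E(\lambda,a_k)\le r+2h$ on $\Gamma_k$. In either case, (4) gives the required accuracy.

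*Rotation.* Fix $T$, and for the analysis end any unfinished episode at the last sample at or before $T$. For each episode, let $\Lambda$ be the least length of a path on the line that visits its intervals in order, with free starting point. Summing over episodes gives $\sum\Lambda\le L^\star(T)$.

Some path from $o$ visits these intervals with length at most $D+2\Lambda$. If $\alpha\le\beta$, move to $I$ and stop. Otherwise move to the nearest point of $I$, which lies on a path of length $\Lambda$, go to the start of that path, and follow it. By Lemma 3 in Appendix A, the planner also moves at most $D+2\Lambda$ during the episode.

Comparing $o^+$ with the endpoint $o+D$ of (11) gives
$$W^+(o^+)+\tfrac12d(o^+,o)\le W(o)+\tfrac32D.$$
These inequalities telescope to $\sum d(o^+,o)\le3\sum D$. The move that closes an episode costs at most $D+2\Lambda+d(o^+,o)$. Hence
$$L(T)\le5\sum D+4L^\star(T). \tag{12}$$

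It remains to bound $\sum D$. The choice of waiting points ensures $W(y)\ge W(o)-\frac12d(y,o)$ for all $y$. Apply this at the two ends of (11), and use $W(o+y)\le W(o)+|y|$. For $-\phi<y<D$,
$$W^+(o+y)-W(o+y)\ge\min\{\phi/2+y,\ D/2-y\}-|y|.$$
The right side is nonnegative on $[-\phi/4,D/4]$, and its integral there is $\phi D/8$. Each episode therefore raises $\int W$ by at least $\phi D/8$.

The total increase of $\int W$ is at most $2\pi\min W\le2\pi L^\star(T)$. Indeed, $W$ starts as the distance from a point, and it is always at most $\min W$ plus the distance from a minimizer. Thus $\sum D\le16\pi NL^\star(T)$. Substitution in (12) gives
$$L(T)\le(80\pi N+4)L^\star(T)\le256NL^\star(T).\qquad∎$$

### B. Behavior of the Composite System

Let $x^\star$ be a trajectory of the first equation of (1), with $\lambda u_1$ replaced by a smooth unconstrained input. Put $e=x-x^\star$. The following is the standing assumption of [1].

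**Assumption 1.** There are a smooth feedback $\kappa_{x^\star}(t,e)$ and functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that the solutions of $\dot x=f+\mathrm g\kappa_{x^\star}+\mathrm w$ satisfy
$$\|e(t)\|\le\beta(\|e(T)\|,t-T)+\gamma\Bigl(\sup_{\tau\ge T}\|\mathrm w(\tau)\|\Bigr),\qquad t\ge T\ge0.$$

**Theorem 5.** Under Assumption 1, connect the free-thrust controller of Theorem 3 to the command $\mathrm a^\star=\kappa_{x^\star}(t,e)$. If the pivot starts at rest in an admissible direction, the solution exists for all time and
$$\limsup_{t\to\infty}\|e(t)\|\le\gamma(\bar{\mathrm g}r),\qquad L(T)\le4L^\star(T).$$
Here $L^\star$ is evaluated for the command generated in closed loop.

*Proof.* On a sampling interval, $\lambda$ is a smooth function of $\sigma$. By (3), $\dot e$ and hence $\dot{\mathrm a}^\star$ are smooth functions of $(t,e,\lambda)$. Thus $(e,\sigma)$ solves a smooth differential equation.

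The disturbance $\mathrm w=\mathrm g(\mathrm a-\mathrm a^\star)$ has norm at most $\bar{\mathrm g}(r+5h)$. Assumption 1 then bounds $e$, so $\dot\sigma$ is bounded on bounded time intervals. This excludes both finite escape and accumulation of samples.

Theorem 3 now gives the rotation bound and $\limsup\|\mathrm w\|\le\bar{\mathrm g}r$. In Assumption 1, let $t\to\infty$ and then $T\to\infty$. ∎

This ultimate bound equals that of [1, Theorem 4]. Theorems 1–4 combine as follows.

**Corollary 1.** For a pivot with free thrust,
$$c^\star(0)=\lim_{\varepsilon\to0}c^\star(\varepsilon)=4.$$
For matched or floored thrust, $c^\star(0)=\infty$. For every thrust rule and $0<\varepsilon\le1$, the value $c^\star(\varepsilon)$ is within absolute constant factors of $(1+\chi/\varepsilon)^{1/2}$ for a pivot and $1+\chi/\varepsilon$ for a gimbal.

## IV. EXAMPLE

Consider the planar multirotor of [1], with position $\mathrm x$, dynamics $\ddot{\mathrm x}=\mathrm a-g\mathrm e_2$, and position error $\tilde{\mathrm x}=\mathrm x-\mathrm x^\star$. Its baseline controller is
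$$\mathrm a^\star=\ddot{\mathrm x}^\star+g\mathrm e_2-k_{\mathrm x}\tilde{\mathrm x}-k_{\mathrm v}\dot{\tilde{\mathrm x}}.$$
Given a smooth command and a smooth inner-loop response $\mathrm a$, solve
$$\ddot{\tilde{\mathrm x}}+k_{\mathrm v}\dot{\tilde{\mathrm x}}+k_{\mathrm x}\tilde{\mathrm x}=\mathrm a-\mathrm a^\star$$
and set $\mathrm x^\star=\mathrm x-\tilde{\mathrm x}$. This smooth reference generates the given command. For controllers with smooth responses, the commands of Section II therefore occur in closed loop.

Now apply the turning rule (6) to the first phase in the proof of Theorem 1. Take $\eta\to0$ and then $\delta\to0$, and measure in half-turns.

The opening pulse forces a move of $\frac12$ to $q_1$. At that moment $W(q_1)=W(q_2)=\frac12$, so nothing distinguishes $q_1$ from its antipode. The next pulses rock the vehicle back and forth about $q_1$. After rocking through a total angle $b$, the reserve is $\frac32+3b$ at the current point and $\frac32-b$ at $q_2$. The rule sends the vehicle across to $q_2$ once
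$$\tfrac32-b<\tfrac13\bigl(\tfrac32+3b\bigr),$$
that is, once $b>\frac12$.

The vehicle thus rotates $90^\circ+90^\circ+180^\circ=360^\circ$. With foresight, a single turn of $90^\circ$ to $q_2$ would have sufficed. By Theorem 1, no other deterministic way of timing the crossing improves the worst-case ratio.

## V. CONCLUSIONS

This paper determined how far unwinding can be reduced under the set-based objective of [1], for deterministic controllers with unrestricted rate and torque. With free thrust, the optimal ratio to the least possible rotation is exactly 4. With matched or floored thrust it is infinite, and it grows as $\varepsilon^{-1/2}$ for a pivot and $\varepsilon^{-1}$ for a gimbal as the extra tolerance vanishes.

Several questions remain open. The leading constants in those growth rates are not determined here, nor is the exact ratio for a gimbal with free thrust. Randomization or a limit on pivot rate may change the answers. It would also be useful to compare against a benchmark that may alter the thrust command, subject only to the outer-loop error bound.

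## APPENDIX

### A. Intervals on a Line

The following fact is standard.

**Lemma 3.** Let $J_1,\dots,J_n$ be closed intervals, and let $x_k$ be the point of $J_k$ nearest to $x_{k-1}$. Among all sequences from $x_0$ that visit these intervals in order, $(x_k)$ has the least total movement.

*Proof.* Let $y_0=x_0$ and $y_k\in J_k$. Since $x_k$ lies between $x_{k-1}$ and $y_k$,
$$|x_k-x_{k-1}|+|y_k-x_k|=|y_k-x_{k-1}|\le|y_k-y_{k-1}|+|y_{k-1}-x_{k-1}|.$$
Sum over $k$. ∎

### B. The Gimbal Case of Theorem 4

We use the planar case of [7, Theorem 1.1]. Given a starting point and a sequence of nonempty compact convex sets in the Euclidean plane, a deterministic online algorithm selects a point of each set with total movement at most twice the offline minimum. All implied constants below are absolute.

*The planner.* Set $h=\varepsilon r/10$ and $\delta=1/(10N)$. Choose a cyclic list of $M=O(N^2)$ centers on the sphere, with consecutive centers $O(\delta)$ apart and every point within $\delta$ of a center. Let $Q_1,\dots,Q_M$ be the closed caps of radius $2\delta$ about these centers. Central projection maps each cap to a planar disk, sends geodesics to segments, and distorts lengths by a factor less than two.

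The planner works in one cap $Q_i$ at a time. At sample $k$, it forms the geodesic convex hull $P_k$ of $K(a_k)\cap Q_i$. The current stage ends if $P_k$ is empty, or if every path from the center through the sets of this stage, in order, is longer than $2\delta$. In that event, the same sample starts a new stage in the next cap. Otherwise the planner selects a point of $P_k$ using the planar algorithm, started at the center at the beginning of the stage. A new stage accepts its first sample whenever its cap meets $K(a_k)$, so each sample is served after finitely many steps.

*Movement.* A stage costs $O(\delta)$, including the transfer to the next center. Across the samples of any $M$ consecutive completed stages, an admissible path travels at least $\delta$. To see this, suppose it travels less, and take a center within $\delta$ of its position at the first of these samples. The path stays in that cap, and it can be reached from the center and followed with total length less than $2\delta$. The stage in that cap could not have ended.

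The planner's total movement is therefore
$$O(M\delta)\bigl(L^\star/\delta+1\bigr)=O(N^2L^\star+N).$$

*Accuracy at the selected points.* If $K(a_k)$ is the whole sphere or at most a hemisphere, then $P_k\subseteq K(a_k)$. Otherwise, with $u=\underline u(a_k)$,
$$K(a_k)=\{\lambda:\lambda^{\mathsf T}a_k\ge-\tau\},\qquad \|a_k\|^2+u^2+2u\tau=r^2,\qquad0<\tau\le\|a_k\|.$$
For matched thrust, $2u\tau\le r^2=4\chi r^2$. For floored thrust, with $\rho=U_1/r$,
$$2u\tau\le\min\{2\rho,1-\rho^2\}r^2\le4\chi r^2.$$
A point $\lambda\in P_k$ equals $v/\|v\|$, where $v$ is a convex combination of points of $K(a_k)\cap Q_i$. Since $\|v\|\ge\cos2\delta$, we have $\lambda^{\mathsf T}a_k\ge-\tau(1+3\delta^2)$. Hence
$$E(\lambda,a_k)^2\le\|u\lambda-a_k\|^2\le(1+12\chi\delta^2)r^2\le(1+\varepsilon/2)^2r^2.$$

*Joining the points.* The gimbal's current direction and the newly selected point both lie in
$$\{\lambda:E(\lambda,a_k)\le(1+\varepsilon/2)r+2h\}.$$
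If this set is the whole sphere, join them by a shortest path. Otherwise it is a cap, and we take its center as a pole. Join the points by a meridian arc and the shorter arc of the smaller of their two parallels. This path stays in the cap, and its length is at most $1+\pi/2$ times their distance. Taking it as $\Gamma_k$ preserves the movement bound, and (4) gives the required accuracy. ∎
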